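\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}

\newcommand{\bA}{\mathbb{A}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}{\overline{\mathrm{gen}}}
\newcommand{\Bind}{B_{\mathrm{ind}}}
\newcommand{\Bsub}{B_{\mathrm{sub}}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On the Best Learning Rates That Range-Based Information-Theoretic Generalization Bounds Can Certify}
\author{Claude}
\date{Autonomous unpublished manuscript}

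\begin{document}
\maketitle

\begin{abstract}
In this work, we determine, up to logarithmic factors, the best excess risk that an information-theoretic generalization bound can certify when the algorithm is designed for that purpose. We consider agnostic learning of an arbitrary separable class of $[0,1]$-valued functions under the absolute loss, and all bounds on the expected generalization error that use the loss only through its range. First, we build an algorithm for which the individual sample conditional mutual information bound is controlled by the fat-shattering dimension. Then, we show that no other algorithm and no other such bound improve on it by more than logarithmic factors, for any class. When the dimension at scale $\delta$ is of order $\delta^{-p}$, the best rate with $N$ samples is $\Theta(N^{-1/2})$ for $p<1$ and $\Theta(N^{-1/(p+1)})$ for $p>1$. Hence, these bounds reach the minimax rate for $p<1$ and miss it polynomially for $p>1$. Finally, we show that projected Langevin dynamics attains the best certifiable rate for norm-bounded linear predictors in dimension at most $N^{2/3}$.
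\end{abstract}

\section{Introduction}

Consider a dataset $S=(Z_1,\dots,Z_N)$ of i.i.d.\ samples $Z_i=(X_i,Y_i)$ from a distribution $P_Z$ on $\cZ=\cX\times[0,1]$. A learning algorithm $\bA$ turns $S$ into a random \emph{hypothesis} $W:\cX\to[0,1]$. Unless we say otherwise, the loss is $\ell(w,(x,y))=|w(x)-y|$. The \emph{population risk} is $L_{P_Z}(w)\triangleq\bE[\ell(w,Z)]$, the \emph{empirical risk} is $L_S(w)\triangleq\frac1N\sum_i\ell(w,Z_i)$, and the \emph{expected generalization error} is
\[
\gen(\ell)\triangleq\bE\big[L_{P_Z}(W)-L_S(W)\big].
\]
The algorithm competes with the best risk $L^*\triangleq\inf_{f\in\cF}L_{P_Z}(f)$ of a class $\cF$ of functions $\cX\to[0,1]$. Its output need not belong to $\cF$.

Russo and Zou~\cite{russo} and Xu and Raginsky~\cite{xu} controlled $\gen(\ell)$ with the mutual information $I(W;S)$. Later bounds replaced $S$ by one sample~\cite{bu} or by a random subset~\cite{negrea}. In the \emph{randomized subsample setting} of Steinke and Zakynthinou~\cite{steinke}, one draws $2N$ i.i.d.\ samples $\tilde S=(\tilde Z_1,\dots,\tilde Z_{2N})$ and $N$ independent fair bits $U_i$, and sets $Z_i=\tilde Z_{i+U_iN}$. There, Rodr\'iguez-G\'alvez et al.~\cite[Proposition~3]{source} (see also~\cite{zhou}) proved for every loss with values in $[0,1]$ that
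\begin{equation}
|\gen(\ell)|\le\Bind\triangleq\frac1N\sum_{i=1}^N\sqrt{2I(W;U_i|\tilde Z_i,\tilde Z_{i+N})}.
\label{eq:ind}
\end{equation}
They also showed that its information terms are the smallest among those then in use in that setting.

Such an ordering does not tell us how good the best bound is. A bound $B$ proves that the expected risk is at most $\bE[L_S(W)]+B$. Therefore, we measure its power by the \emph{certified rate}
\[
\cC_N(B)\triangleq\inf_{\bA}\sup_{P_Z}\big\{\bE[L_S(W)]+B-L^*\big\}.
\]
We ask for which classes this is the minimax rate, and whether another information measure could do better than~\eqref{eq:ind}.

So far, questions of this type have been answered for particular problems. For binary classes of VC dimension $d$, the conditional mutual information certifies the rate $\sqrt{d\log(N)/N}$~\cite{steinke}, and Hanneke and Wang~\cite{hanneke} recently obtained the optimal realizable rate from its evaluated version. On the negative side, information bounds fail for gradient descent on some convex problems~\cite{limitations}. Livni~\cite{livni}, Attias et al.~\cite{attias}, Voitovych et al.~\cite{voitovych}, and Yueksel~\cite{yueksel} gave high-dimensional convex problems in which accuracy forces large information. In particular, \cite{attias} shows that excess risk $\epsilon$ can require individual sample terms that sum to $\Omega(\epsilon^{-2})$, which points to a barrier at $N^{-1/3}$ for that problem.

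In this work, we answer both questions for every class. The answer depends on the fat-shattering dimension $v(\delta)$ of $\cF$ through
\begin{equation}
\rho_N\triangleq\sup_{\delta>0}\,\min\Big\{\delta,\sqrt{\delta\,v(\delta)/N}\Big\}.
\label{eq:rho}
\end{equation}
Under the separability assumption of Section~\ref{sec:prelim}:
\begin{enumerate}[label=(\roman*)]
\item We show that~\eqref{eq:ind} certifies the rate $\rho_N$ up to a logarithmic factor. This follows from an entropy integral bound, Proposition~\ref{prop:upper}, which holds for all bounded Lipschitz losses.
\item We show in Proposition~\ref{prop:lower} that, for the absolute loss, no bound that uses the loss only through its range beats $\rho_N$ by more than a logarithmic factor. Thus, \eqref{eq:ind} is nearly optimal among all such bounds, class by class (Corollary~\ref{cor:all}).
\item We remove the logarithms when $v(\delta)\asymp\delta^{-p}$ and $p\ne1$ (Corollary~\ref{cor:poly}). These bounds lose the rate $N^{-1/2}$ at $p=1$, while uniform convergence keeps it for all $p<2$.
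\item We find the certified rate of norm-bounded linear predictors in every dimension, and show that projected Langevin dynamics attains it up to dimension $N^{2/3}$ (Corollary~\ref{cor:linear} and Proposition~\ref{prop:ld}).
\end{enumerate}
The main text contains sketches, and the complete proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsubsection{Notation}
Logarithms are natural, and $c,C>0$ are absolute constants that may change between occurrences. We write $S^{-i}$ and $U^{-i}$ for the sequences without their $i$th entry. The marginal of $X$ is $P$, and $Pg\triangleq\int g\,dP$.

Points $x_1,\dots,x_d$ are \emph{$\delta$-shattered} if there are levels $r_1,\dots,r_d$ such that, for every $\sigma\in\{\pm1\}^d$, some $f_\sigma\in\cF$ satisfies $\sigma_j(f_\sigma(x_j)-r_j)\ge\delta$ for all $j$. The largest such $d$ is $v(\delta)$, which we assume to be finite for all $\delta>0$. Note that $v(\delta)=0$ for $\delta>1/2$, so $\rho_N\le1/2$.

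We assume that points and the functions of $\cF$ are measurable, and that $\cF$ has at least two elements. We also assume that $\cF$ is \emph{separable}: it has a countable subclass such that every $f\in\cF$ is the pointwise limit of a sequence from it.

\subsubsection{Range-based bounds}
For a measurable $\psi:[0,1]\times\cZ\to[0,1]$, consider the loss $\ell_\psi(w,z)\triangleq\psi(\ell(w,z),z)$, and let
\[
B_*\triangleq\sup\nolimits_\psi\gen(\ell_\psi).
\]
We say that a bound $B=B(\bA,P_Z)$ is \emph{range-based} if $B\ge B_*$ for all $\bA$ and $P_Z$. This is a weak form of the uniform generalization of Alabdulmohsin~\cite{alab}.

Any function of $P_{W,S}$ that bounds $\gen$ for all losses in $[0,1]$ is range-based, whichever divergence it uses. This includes the bounded-loss forms of the mutual information and relative entropy bounds of~\cite{xu,bu,negrea,steinke,haghifam,source}. By data processing, the square-root bounds on the information in the predictions or in the loss values given $\tilde S$~\cite{harut,evaluated} are range-based too. Our lower bounds make no claim about bounds that use further structure, such as a metric~\cite{chaining,wasserstein}, a variance, the size of the empirical risk, or loss differences~\cite{wangmao}.

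Since $U_i$ is independent of $(\tilde S,U^{-i})$, conditioning on more of these variables can only increase the terms of~\eqref{eq:ind}, as noted in~\cite{source}. Hence,
\[
B_*\le\Bind\le\Bsub\triangleq\frac1N\sum_{i=1}^N\sqrt{2I(W;U_i|\tilde S,U^{-i})}.
\]
We prove our upper bounds for $\Bsub$ and our lower bounds for $B_*$.

\subsubsection{A helpful lemma}
We will select hypotheses with a Gibbs algorithm that has one temperature per scale. Related multilevel constructions appear in~\cite{asadi,cesa}. The property that we need is its leave-one-out stability.

\begin{lemma}
\label{lem:tree}
Consider any loss in $[0,1]$ and a fixed finite rooted tree whose leaves have depth $K$ and are labeled by hypotheses. Suppose that nodes of depth $k-1$ have at most $e^{H_k}$ children, and let $\lambda_1,\dots,\lambda_K>0$ satisfy $\sum_k\lambda_k\le1$. Then, there is an algorithm that selects a leaf $W$ such that
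\[
\bE\Big[\sum_i\ell(W,Z_i)\Big|S\Big]\le\min_w\sum_i\ell(w,Z_i)+\sum_{k=1}^K\frac{H_k}{\lambda_k}
\]
and, for every $P_Z$ and every $i$,
\[
\bE\big[\KL{P_{W|S}}{Q_{W|S^{-i}}}\big]\le e^2\sum_{k=1}^K\lambda_k^2R_{k-1}^2.
\]
Here, $Q_{W|S^{-i}}$ is the law of the output when $Z_i$ is left out, and $R_k^2$ is the largest value of $\bE[(\ell(w,Z)-\ell(w',Z))^2]$ over leaves $w,w'$ with a common ancestor of depth $k$.
\end{lemma}

\section{Certified Rates}

In this section, we bound the certified rate from both sides and compare it with the minimax rate.

\subsection{Achievable rates}

The upper bound is stated in terms of the integral
\[
\Lambda(\alpha)\triangleq\bigg(\int_\alpha^1\big(\delta\,v(\delta)\big)^{2/3}\,\frac{d\delta}{\delta}\bigg)^{3/2}.
\]

\begin{proposition}
\label{prop:upper}
Let $\ell(w,(x,y))=\varphi(w(x),y)\in[0,1]$, where $\varphi$ is $1$-Lipschitz in its first argument. For every $\alpha\in[1/N,1]$, there is an algorithm such that, for all $P_Z$,
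\begin{equation}
\max\big\{\bE[L_S(W)]-L^*,\,\Bsub\big\}\le C\bigg(\alpha+\sqrt{\frac{\Lambda(\alpha)}{N}}\bigg).
\label{eq:upper}
\end{equation}
We may further require that $W\in\cF$ if the right-hand side is multiplied by $\log^2(eN)$.
\end{proposition}

\begin{proof}[Sketch of the proof]
Let $\epsilon$ be the target rate. A sample contributes at most $\sqrt{2\log2}/N$ to $\Bsub$, so the output may reveal $O(\epsilon N)$ samples entirely. We use them to build a tree, and we run Lemma~\ref{lem:tree} on the others.

The difficulty is that $\epsilon N$ samples are too few to control the population $L_2$ distances in $\cF$ down to scale $\epsilon$. We therefore replace each $f$ by a surrogate $\hat f$, built scale by scale. At scale $2^{-j}$, we take the median of three independent approximations of $f$ and clip the update to size $O(2^{-j})$. The median makes $\hat f$ accurate in $L_1(P)$ with no logarithmic loss. The clipping keeps rare errors from inflating the $L_2(P)$ distances. The surrogates then form a tree with $\bE[R_k^2]\le C4^{-k}$.

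In Lemma~\ref{lem:tree}, the scales add linearly in the risk and quadratically in the information. Optimizing the temperatures gives the exponent $2/3$.
\end{proof}

\begin{remark}
For VC classes, building a cover from a few samples and selecting from it with the exponential mechanism is a known route to semi-private and stable learning~\cite{abm,dagan}. Our analysis of the median adapts the majority-of-three argument of~\cite{three}, and our covers rely on the disambiguation argument of~\cite{partial}.
\end{remark}

\begin{remark}
The version with $W\in\cF$ applies to any learning problem with a loss in $[0,1]$ and a separable loss class. It suffices to let $\cX$ be the sample space, $\cF$ be the loss class, and $\varphi(t,y)=t$.
\end{remark}

\subsection{Non-achievable rates}

The converse holds for all algorithms and all range-based bounds.

\begin{proposition}
\label{prop:lower}
For the absolute loss,
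\[
\cC_N(B_*)\ge\frac{c\,\rho_N}{\log(1/\rho_N)}.
\]
If $\cF$ is convex, then $\cC_N(B_*)\ge\rho_N/96$.
\end{proposition}

\begin{proof}[Sketch of the proof]
Take $d=v(\delta)$ shattered points with labels $r_j\pm\delta$, and give the signs random biases of order $\epsilon/\delta$. An algorithm with excess risk well below $\epsilon$ must follow these biases. An integration by parts, as in fingerprinting arguments~\cite{buv,dwork}, shows that its rescaled predictions then have correlation of order $\delta d/(\epsilon N)$ with the training noise. After folding the predictions with a triangular wave, this correlation is the generalization error of a loss $\ell_\psi$, so $B_*$ must pay for it. Balancing it with $\epsilon$ gives~\eqref{eq:rho}. A non-convex class need not take the values $r_j\pm\delta$, and we first extract a smaller set on which it nearly takes two fixed values.
\end{proof}

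The true loss only changes by $O(\delta)$ when the prediction switches between the two labels. A range-based bound charges this switch as if the change were of order one, which is the source of the gap found below.

\begin{corollary}
\label{cor:all}
Consider the absolute loss, and suppose that two functions of $\cF$ differ by at least $2/N$ at some point. Then,
\[
\frac{c\,\rho_N}{\log(1/\rho_N)}\le\cC_N(B_*)\le\cC_N(\Bind)\le C\rho_N\log^{3/4}\frac1{\rho_N}.
\]
\end{corollary}

\begin{corollary}
\label{cor:poly}
Consider the absolute loss, and suppose that $v(\delta)\asymp\delta^{-p}$ as $\delta\to0$. For every bound with $B_*\le B\le\Bsub$, as $N\to\infty$,
\[
\cC_N(B)\asymp\begin{cases}N^{-1/2}&\text{if }0\le p<1,\\ N^{-1/(p+1)}&\text{if }p>1,\end{cases}
\]
with constants that depend on $\cF$. If $p=1$, the order of $\cC_N(B)$ lies between $N^{-1/2}$ and $N^{-1/2}\log^{3/4}N$.
\end{corollary}

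In comparison, Dudley's integral and the entropy estimates of~\cite{rv} give uniform convergence at the rate $N^{-1/2}$ for $p<2$, $N^{-1/2}\log N$ for $p=2$, and $N^{-1/p}$ for $p>2$. Moreover, no class with two elements can be learned faster than $N^{-1/2}$, by the usual two-point argument. Hence, \eqref{eq:ind} certifies the minimax rate for $p<1$, and every range-based bound is polynomially suboptimal for $p>1$.

For example, a H\"older ball of smoothness $s$ on $[0,1]^D$ has $p=D/s$. When $D/2<s<D$, it is learnable at the rate $N^{-1/2}$, but the best certified rate is $N^{-s/(s+D)}$.

\begin{remark}
\label{rem:log}
Some logarithmic factor is needed in the upper bound of Corollary~\ref{cor:all}. The class of all $f:\{1,2,\dots\}\to[0,1]$ with $|f(n)-\frac12|\le\frac1{2n}$ has $\rho_N\asymp N^{-1/2}$, while $\cC_N(B_*)\ge c\sqrt{\log(N)/N}$ for large $N$.
\end{remark}

\section{Rates of Noisy Iterative Algorithms}

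The algorithm of Proposition~\ref{prop:upper} is not efficient in general. In this section, we see that Langevin dynamics can take its place for linear predictors of moderate dimension.

\subsection{Linear predictors}

Let $\cX$ be the unit ball of $\bR^D$, and let $\cF$ consist of the functions $x\mapsto(1+\langle\theta,x\rangle)/2$ with $\|\theta\|\le1$. Its minimax rate is of order $N^{-1/2}$ in every dimension.

\begin{corollary}
\label{cor:linear}
For this class and the absolute loss, every bound with $B_*\le B\le\Bsub$ satisfies
\[
\cC_N(B)\asymp\min\big\{D^{1/4}N^{-1/2},\,N^{-1/3}\big\},
\]
with absolute constants.
\end{corollary}

\subsection{Projected Langevin dynamics}

Let $\Pi$ be the projection onto the unit ball. Starting from $\theta_0=0$, the algorithm iterates
\[
\theta_t=\Pi\big(\theta_{t-1}-\eta\nabla L_S(\theta_{t-1})+\sigma\varepsilon_t\big),
\]
where the $\varepsilon_t$ are independent standard Gaussian vectors and $\nabla L_S$ averages fixed choices of the samples' subgradients. Its output is the average of $\theta_0,\dots,\theta_{T-1}$.

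\begin{proposition}
\label{prop:ld}
Let $D\le N^{2/3}$, $\eta=D^{1/4}N^{-1/2}$, $\sigma=\eta/\sqrt D$, and $T=\lceil\eta^{-2}\rceil$. Then, in the setting of Corollary~\ref{cor:linear} and for all $P_Z$,
\[
\bE[L_S(W)]+\Bsub-L^*\le3\eta\le C\,\cC_N(B_*).
\]
\end{proposition}

\begin{proof}[Sketch of the proof]
The first inequality combines the standard analysis of noisy gradient descent (see, e.g., \cite{bst}) with the Gaussian prior of~\cite{haghifam} and~\cite[Proposition~6]{source}. The new statement is the second inequality, which follows from Corollary~\ref{cor:linear}.
\end{proof}

This analysis reveals the whole trajectory and all the other samples, and it makes no attempt to estimate $U_i$. Nonetheless, on this problem, neither a sharper range-based bound nor a different algorithm can improve its worst case by more than a constant factor.

\section{Discussion}

In this paper, we showed that the fat-shattering dimension determines, up to logarithms, the best rate that range-based bounds certify under the absolute loss, and that the individual sample bound~\eqref{eq:ind} attains it. Consequently, for classes with $p>1$, the minimax rate cannot be reached by changing the information measure alone. A bound must also use the size of the changes in the loss.

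Two questions remain open. We do not know whether $\Lambda(\alpha)$ can be replaced by $\int_\alpha^1v(\delta)\,d\delta$, which would match Remark~\ref{rem:log}. Also, our lower bounds apply to the full-sample bound based on $I(W;U|\tilde S)$, but Proposition~\ref{prop:upper} does not.

\newpage
\onecolumn
\appendix

\subsection{Proof of Lemma~\ref{lem:tree}}

Assign to each leaf $w$ the value $V(w)=\sum_i\ell(w,Z_i)$, and to each node $A$ of depth $k-1$ the value
\[
V(A)=-\frac1{\lambda_k}\log\sum_{A'\text{ child of }A}e^{-\lambda_kV(A')}.
\]
The algorithm walks from the root $A_0$ to a leaf $A_K=W$. It moves from $A_{k-1}$ to its child $A_k$ with probability $\exp(-\lambda_k(V(A_k)-V(A_{k-1})))$.

Given $S$ and $A_{k-1}$, the mean of $\lambda_k(V(A_k)-V(A_{k-1}))$ is the entropy of this step, which is at most $H_k$. Moreover, the value of a node is at most that of any of its children, so $V(A_0)\le\min_wV(w)$. Summing over $k$ proves the first claim.

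For the second claim, fix $S$ and $i$. Let $q_t$ be the law of the leaf when $\ell(w,Z_i)$ receives weight $t\in[0,1]$ in $V(w)$, so that $q_1=P_{W|S}$ and $q_0=Q_{W|S^{-i}}$. By induction from the leaves, $\partial_tV(A)$ is the mean of $\ell(W,Z_i)$ under $q_t$ given that the walk visits $A$. Hence,
\[
\partial_t\log q_t(W)=-\sum_{k=1}^K\lambda_k(M_k-M_{k-1}),\qquad M_k\triangleq\bE_{q_t}[\ell(W,Z_i)|A_k].
\]
This derivative is at most $\sum_k\lambda_k\le1$ in absolute value, so $q_t\le eq_0$.

Fix one leaf $w_A$ below each node $A$. The increments of the martingale $(M_k)$ are orthogonal, and $\bE_{q_t}[(M_k-M_{k-1})^2]$ is at most the mean conditional variance of $\ell(W,Z_i)$ given $A_{k-1}$. Therefore,
\[
\sum_w\frac{(\partial_tq_t(w))^2}{q_t(w)}\le e\sum_{k=1}^K\lambda_k^2\,\bE_{q_0}\Big[\big(\ell(W,Z_i)-\ell(w_{A_{k-1}},Z_i)\big)^2\Big].
\]
On the other hand,
\[
\KL{q_1}{q_0}\le\sum_w\frac{(q_1(w)-q_0(w))^2}{q_0(w)}\le e\int_0^1\sum_w\frac{(\partial_tq_t(w))^2}{q_t(w)}\,dt.
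\]
Since $q_0$ does not depend on $Z_i$, averaging over $Z_i$ completes the proof.\hfill\qedsymbol

\subsection{Covering and deviation estimates}

Let $v_i\triangleq v(2^{-i-2})$, and define
\[
u_j\triangleq\sum_{i=1}^j2^{(j-i)/2}v_i,\qquad\bar u_k\triangleq\sum_{j=1}^k2^{(k-j)/2}u_j,\qquad h(u,n)\triangleq u+u^{6/7}n^{1/7}.
\]
The \emph{entropy} of a partition is the logarithm of its number of cells. The next lemma is of the same kind as the estimates in~\cite{abch,rv}. We prove the form that we need.

\begin{lemma}
\label{lem:cover}
\begin{enumerate}[label=(\roman*)]
\item For any $n$ points and $j\ge1$, the class $\cF$ has a partition of entropy at most $Ch(u_j,n)$ such that functions in the same cell differ by at most $2^{-j}$ at each of the points. For $n\ge1$, its entropy is also at most $Cu_j\log^2(en)$.
\item For any finitely supported distribution $Q$ and $k\ge1$, the class $\cF$ has a partition of entropy at most $C\bar u_k$ such that $Q(f-g)^2\le C4^{-k}$ whenever $f$ and $g$ share a cell.
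\end{enumerate}
\end{lemma}

\begin{proof}
We first recall the argument of~\cite{partial}. A family $\cG\subseteq\{+,-,*\}^n$ shatters a set of coordinates if all sign patterns occur on it. Let $s(\cG)$ count the shattered sets, with $s(\emptyset)=0$, and let $\cG_{i,\pm}$ be the subfamilies with sign $\pm$ at $i$. Neither subfamily shatters a set containing $i$, and a set shattered by both remains shattered by $\cG$ after adding $i$. Thus, $s(\cG)\ge s(\cG_{i,+})+s(\cG_{i,-})$.

We complete a given vector of $\cG$ to a sign vector by scanning its coordinates. At coordinate $i$, we write the sign $\sigma$ that maximizes $s(\cG_{i,\sigma})$, with a fixed rule for ties, unless the vector has the sign $-\sigma$ there. In that case we make a \emph{correction}: we write $-\sigma$ and replace $\cG$ by $\cG_{i,-\sigma}$. Each correction at least halves $s$, which stays positive, and the positions of the corrections determine the completion.

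Suppose that $\cG$ shatters at most $d$ coordinates. If $1\le d<n$, then $s(\cG)\le(en/d)^d$, so there are at most $M=d\log_2(en/d)$ corrections. The number of completions is then at most $\sum_{i\le M}\binom ni\le(n/d)^Me^d$, whose logarithm is at most $Cd\log^2(en/d)$. If $d=0$ there is one completion, and if $d\ge n$ there are at most $2^d$. In all cases, the logarithm is at most $Ch(d,n)$ and at most $Cd\log^2(en)$.

(i) We may assume that the points are distinct and that $n\ge1$. Suppose that the functions of a cell are within $\tau$ of a vector $a$ on the points. Encode $f$ by $+$ where $f\ge a+\tau/2$, by $-$ where $f\le a-\tau/2$, and by $*$ elsewhere. This family shatters at most $v(\tau/2)$ coordinates. Split the cell according to the completions. The functions with completion $\sigma$ are within $3\tau/4$ of $a+\sigma\tau/4$.

Three such rounds reduce the radius from $\tau$ to at most $\tau/2$, and they only use margins of at least $\tau/4$. We start from $a\equiv1/2$ and do this for $\tau=2^{-1},\dots,2^{-j}$. The entropy is at most $C\sum_{i\le j}h(v_i,n)\le Ch(u_j,n)$, since $v_i\le2^{-(j-i)/2}u_j$. The second estimate follows in the same way.

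(ii) Fix $j\le k$ and let $\eta=8^{j-k}$. Suppose that $M\ge2$ functions satisfy $Q(|f-g|>2^{-j})>\eta$ pairwise. With positive probability, $\lceil2\log(M)/\eta\rceil$ points drawn from $Q$ separate every pair by more than $2^{-j}$. Then, (i) gives $\log M\le Ch(u_j,4\log(M)/\eta)$, that is,
\[
\log M\le Cu_j\eta^{-1/6}=C2^{(k-j)/2}u_j.
\]
Take a maximal family with this pairwise property, and assign each $f\in\cF$ to a member $g$ with $Q(|f-g|>2^{-j})\le\eta$. The common refinement of these partitions over $j\le k$ has entropy at most $C\bar u_k$. In each of its cells, $Q(|f-g|>2^{1-j})\le2\cdot8^{j-k}$ for all $j\le k$. Hence,
\[
Q(f-g)^2\le4^{1-k}+2\sum_{j=1}^k4^{2-j}8^{j-k}\le C4^{-k}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:dev}
Let $\cF$ be countable, and let $P_m$ be the empirical distribution of $m$ i.i.d.\ points from $P$. For a measurable $G\subseteq\cX$, let
\[
\xi_j(G)\triangleq\sup_{f,g\in\cF}\Big[P\big(G\cap\{|f-g|>3\cdot2^{-j}\}\big)-3P_m\big(G\cap\{|f-g|>2^{-j}\}\big)\Big]\ge0.
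\]
Then, $\bE[\xi_j(G)]\le Ch(u_j,mP(G))/m$ and $\bE[\xi_j(G)]\le Cu_j\log^2(em)/m$.
\end{lemma}

\begin{proof}
Let $a_{f,g}$ and $b_{f,g}$ be the indicators of the first and the second set. With an independent copy $X'_1,\dots,X'_m$ of the points,
\[
m\,\bE[\xi_j(G)]\le\bE\Big[\sup_{f,g}\sum_{i=1}^m\big(a_{f,g}(X_i')-3b_{f,g}(X_i)\big)\Big].
\]
The right-hand side is unchanged if each pair $(X_i,X_i')$ is swapped with probability $1/2$. Fix the $2m$ points, and apply Lemma~\ref{lem:cover}(i) to the $n$ of them that lie in $G$. For each pair of cells, let $\chi$ be the pointwise maximum of $a_{f,g}$ over that pair. On the $2m$ points, $a_{f,g}\le\chi\le b_{f,g}$ for all $(f,g)$ in the pair.

Under the swaps, the terms $\zeta_i=\chi(X_i')-3\chi(X_i)$ are independent. Each is equal to $0$, equal to $-2$, or uniform on $\{1,-3\}$, so $\bE[e^{\zeta_i/2}]\le1$. Thus, the expected maximum of $\sum_i\zeta_i$ over the pairs of cells is at most four times the entropy of the partition. We conclude using $\bE[n]=2mP(G)$, the concavity of $h$ in $n$, and $n\le2m$.
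\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

Passing to the countable subclass does not change $L^*$ and does not increase $v$. Hence, we assume that $\cF$ is countable. We make all choices in a fixed enumeration order, so that they are measurable.

\emph{Parameters.} Let $\epsilon_0=\alpha+\sqrt{\Lambda(\alpha)/N}$. If $\epsilon_0\ge1/256$, a constant output in $\cF$ satisfies~\eqref{eq:upper}. Otherwise, choose $K$ such that $\epsilon\triangleq2^{-K}\in[8\epsilon_0,16\epsilon_0)$, and let $m=\lceil\epsilon N\rceil$. Then, $m\le2\epsilon N$ and $3m<N$.

The sequence $2^{-k}\bar u_k$ results from convolving $2^{-i}v_i$ twice with the sequence $2^{-l/2}$, $l\ge0$. Since $t\mapsto t^{2/3}$ is subadditive and $v$ is non-increasing,
\begin{equation}
\sum_{k=1}^K(2^{-k}\bar u_k)^{2/3}\le C\sum_{i=1}^K(2^{-i}v_i)^{2/3}\le C\Lambda(2^{-K-3})^{2/3}\le C(N\epsilon^2)^{2/3}.
\label{eq:budget}
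\end{equation}
As $u_j\le\bar u_j$, it follows that, for $j\le K$,
\begin{equation}
\sum_{i=1}^K2^{-i}u_i\le C\epsilon m,\qquad u_j\le C2^{j-K}m,\qquad h(u_j,m)\le C2^{-6(K-j)/7}m.
\label{eq:conseq}
\end{equation}

\emph{Medians.} Split $X_1,\dots,X_{3m}$ into three blocks of size $m$. For each block $b$ and $1\le j\le K$, take the partition of Lemma~\ref{lem:cover}(i), built by the same rule in the three blocks, and let $\pi_j^bf$ be the first element of the cell of $f$. Define
\[
f_j\triangleq\operatorname{median}(\pi_j^1f,\pi_j^2f,\pi_j^3f),\qquad E_j^f\triangleq\{x:|f_j(x)-f(x)|>3\cdot2^{-j}\}.
\]
We say that block $b$ errs at $x$ if $|\pi_j^bf(x)-f(x)|>3\cdot2^{-j}$. On $E_j^f$, at least two blocks err. Let $\xi_j^b(G)$ be the variable of Lemma~\ref{lem:dev} for block $b$, and let $\xi_j\triangleq\sum_b\xi_j^b(\cX)$. Since $|\pi_j^bf-f|\le2^{-j}$ on block $b$, the points of $G$ at which this block errs have probability at most $\xi_j^b(G)$. In particular, by~\eqref{eq:conseq},
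\begin{equation}
\sup_{f\in\cF}P(E_j^f)\le\xi_j,\qquad\bE[\xi_j]\le C2^{-6(K-j)/7}.
\label{eq:unif}
\end{equation}

A sharper estimate holds for a fixed $f$. Let $q(x)$ be the probability that a block errs at $x$, and let $G_t=\{q>t\}$ for $t\in(0,1)$. Then,
\[
tP(G_t)\le\bE[\xi_j^1(G_t)]\le Ch(u_j,mP(G_t))/m,
\]
which implies that $P(G_t)\le Ct^{-7/6}u_j/m$. Since the blocks are independent,
\begin{equation}
\bE[P(E_j^f)]\le3Pq^2=6\int_0^1tP(G_t)\,dt\le Cu_j/m.
\label{eq:fixed}
\end{equation}

\emph{Surrogates.} Let $\hat f_0=f_0\equiv1/2$. For $j\ge1$, let $\hat f_j(x)$ be the number closest to $f_j(x)$ among those within $9\cdot2^{-j}$ of $\hat f_{j-1}(x)$. The surrogate of $f$ is $\hat f\triangleq\hat f_K$. It takes values in $[0,1]$ and satisfies $|\hat f-\hat f_j|\le9\cdot2^{-j}$.

Outside $E_1^f\cup\dots\cup E_j^f$, we have $|f_i-f_{i-1}|\le9\cdot2^{-i}$ for all $i\le j$, and so $\hat f_j=f_j$. Considering the first $j$ with $x\in E_j^f$, if there is one, we obtain
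\begin{equation}
|\hat f-f|\le24\max\Big\{2^{-K},\ \max_{1\le j\le K}2^{-j}\one_{E_j^f}\Big\}.
\label{eq:point}
\end{equation}
Together with~\eqref{eq:conseq} and~\eqref{eq:fixed}, this gives
\begin{equation}
\bE\big[P|\hat f-f|\big]\le C\epsilon\qquad\text{for every fixed }f\in\cF.
\label{eq:approx}
\end{equation}

\emph{The tree.} For $0\le k\le K$, let
\[
j(k)\triangleq\max\{0,\,K-\lceil3(K-k)/2\rceil\}.
\]
Let $P_m$ be the empirical distribution of the first block. Define $\cA_k$ as the common refinement of two sets of partitions: those of Lemma~\ref{lem:cover}(ii) for $P_m$ with indices at most $k$, and those of the three blocks with indices at most $j(k)$. The partitions $\cA_k$ are nested, $\cA_0=\{\cF\}$, and $\hat f$ only depends on the cell of $f$ in $\cA_K$. Their cells thus form a tree of depth $K$ whose leaves are labeled by the surrogates.

By Lemma~\ref{lem:cover} and~\eqref{eq:conseq}, after summing geometric series, the entropy of $\cA_k$ is at most
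\[
H_k\triangleq C\big(\bar u_k+2^{-9(K-k)/7}m\big).
\]
Since $2^{-k}2^{-9(K-k)/7}m\le2N\epsilon^22^{-2(K-k)/7}$, the estimate~\eqref{eq:budget} yields
\begin{equation}
\Sigma\triangleq\sum_{k=1}^K(2^{-k}H_k)^{2/3}\le C(N\epsilon^2)^{2/3}.
\label{eq:sigma}
\end{equation}

We now bound the radii. Let $f$ and $g$ share a cell of $\cA_k$, and write $j=j(k)$. Then, $\hat f_j=\hat g_j$, so $|\hat f-\hat g|\le18\cdot2^{-j}$. Also, $|\hat f-\hat g|\le|\hat f-f|+|f-g|+|g-\hat g|$. With~\eqref{eq:point}, these two bounds give
\[
(\hat f-\hat g)^2\le C4^{-K}+C\sum_{i=1}^K4^{-\max\{i,j\}}\Big(\one_{E_i^f}+\one_{E_i^g}+\one\{|f-g|>3\cdot2^{-i}\}\Big).
\]
By definition, $P(|f-g|>3\cdot2^{-i})\le3P_m(|f-g|>2^{-i})+\xi_i$. Moreover,
\[
\sum_i4^{-i}P_m(|f-g|>2^{-i})\le\tfrac43P_m(f-g)^2\le C4^{-k}.
\]
Since $\varphi$ is $1$-Lipschitz, the radii of Lemma~\ref{lem:tree} satisfy $R_k^2\le C4^{-k}+C\sum_i4^{-\max\{i,j\}}\xi_i$. By~\eqref{eq:unif} and $K-j\le3(K-k)/2+1$,
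\begin{equation}
\bE[R_k^2]\le C4^{-k}+C4^{-j}2^{-6(K-j)/7}=C4^{-k}+C4^{-K}2^{8(K-j)/7}\le C4^{-k}.
\label{eq:radii}
\end{equation}

\emph{Selection.} Conditionally on the first $3m$ samples, we apply Lemma~\ref{lem:tree} to the remaining ones, with
\[
\lambda_k=\tfrac12\epsilon2^k\sqrt{a_k},\qquad a_k=(2^{-k}H_k)^{2/3}/\Sigma.
\]
These numbers are deterministic and do not depend on $P_Z$. They satisfy $\sum_k\lambda_k\le\frac12\sum_k2^{k-K}\le1$. By~\eqref{eq:sigma} and~\eqref{eq:radii},
\[
\sum_{k=1}^K\frac{H_k}{\lambda_k}=\frac{2\Sigma^{3/2}}{\epsilon}\le C\epsilon N,\qquad\sum_{k=1}^K\lambda_k^2\,\bE[R_{k-1}^2]\le C\epsilon^2.
\]
For a fixed $f\in\cF$, the surrogate $\hat f$ labels a leaf and is independent of the last $N-3m$ samples. Thus, Lemma~\ref{lem:tree} and~\eqref{eq:approx} give
\[
\bE[L_S(W)]\le\frac{3m}N+\bE[L_{P_Z}(\hat f)]+C\epsilon\le L_{P_Z}(f)+C\epsilon.
\]
For $i>3m$, the law $Q_{W|S^{-i}}$ is a function of $(\tilde S,U^{-i})$, and hence
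\[
I(W;U_i|\tilde S,U^{-i})\le\bE\big[\KL{P_{W|S}}{Q_{W|S^{-i}}}\big]\le C\epsilon^2.
\]
For $i\le3m$, the information is at most $\log2$. Therefore, $\Bsub\le Cm/N+C\epsilon\le C\epsilon$, which proves~\eqref{eq:upper}.

\emph{Outputs in $\cF$.} Let $W'$ be the first element of the selected cell of $\cA_K$, so that $W$ is its surrogate. The estimate $\Bsub\le C\epsilon$ also holds for $W'$, because Lemma~\ref{lem:tree} controls the law of the leaf. By~\eqref{eq:conseq}, \eqref{eq:unif}, \eqref{eq:point}, and the second bound of Lemma~\ref{lem:dev},
\[
\bE\Big[\sup_fP|\hat f-f|\Big]\le C\epsilon\log^2(eN).
\]
Applying~\eqref{eq:ind} to both $W$ and $W'$, we obtain $\bE[L_S(W')]\le\bE[L_S(W)]+C\epsilon\log^2(eN)$.\hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:lower}}

A \emph{box} consists of distinct points $x_1,\dots,x_d$ and values $r_j\pm\delta_j\in[0,1]$, with \emph{margins} $\delta_j>0$. The class \emph{realizes it within $\eta$} if, for every $\sigma\in\{\pm1\}^d$, some $f\in\cF$ satisfies $|f(x_j)-r_j-\sigma_j\delta_j|\le\eta$ for all $j$.

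\begin{lemma}
\label{lem:box}
Consider a box with total margin $\Gamma=\sum_j\delta_j$, and let $0<\epsilon\le\min\big\{\frac12\min_j\delta_j,\frac1{12}\sqrt{\Gamma/N}\big\}$. If $\cF$ realizes the box within $\epsilon/8$, then $\cC_N(B_*)\ge\epsilon/8$.
\end{lemma}

\begin{proof}
Keep either the points with $\delta_j\le1/4$ or those with $\delta_j>1/4$, whichever have the larger total margin. We redefine $d$ and $\Gamma$ accordingly, so that $\epsilon\le\frac18\sqrt{\Gamma/N}$.

For $t\in\bR^d$, consider the following distribution. We have $X=x_j$ with probability $p_j=\delta_j/\Gamma$. Given this, $Y=r_j+\sigma\delta_j$, where the sign $\sigma$ has mean $\beta_j=\tanh(s_jt_j)$ and $s_j=\epsilon/\delta_j\le1/2$. The smallest risk of any function is $L^\circ=\sum_jp_j\delta_j(1-|\beta_j|)$. It is attained at a vertex of the box, so $L^*\le L^\circ+\epsilon/8$. Fix an algorithm, and let
\[
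\cE\triangleq\bE[L_{P_Z}(W)]-L^\circ,\qquad\Delta\triangleq\bE[L_S(W)]+B_*-L^\circ=\cE+B_*-\gen(\ell)\ge\cE\ge0.
\]
It suffices to find $t$ such that $\Delta\ge\epsilon/4$.

\emph{The risk.} Let $a_j=(W(x_j)-r_j)/\delta_j$, and let $\bar a_j$ be its projection onto $[-1,1]$. A direct computation gives
\begin{equation}
\cE=\sum_jp_j\delta_j\,\bE\big[|\beta_j|-\beta_j\bar a_j+(|a_j|-1)_+\big].
\label{eq:risk}
\end{equation}
Let $g$ be the $4$-periodic function with $g(a)=a$ on $[-1,1]$ and $g(a)=2-a$ on $[1,3]$. Write $\mu_j(t)=\bE[g(a_j)]\in[-1,1]$. Since $|g(a_j)-\bar a_j|\le(|a_j|-1)_+$,
\begin{equation}
\frac{\cE}{\epsilon}\ge\sum_jp_j\frac{|\beta_j|-\beta_j\mu_j}{s_j}.
\label{eq:risk2}
\end{equation}

\emph{The test loss.} For $z=(x_j,r_j+\sigma\delta_j)$, let $\phi(W,z)=-(\sigma-\beta_j)g(a_j)\in[-2,2]$. The function $g$ is odd and symmetric about $1$, so $g(a_j)=\sigma g(1-\ell(W,z)/\delta_j)$. Thus, on the support of the distribution, $(\phi+2)/4$ is a loss $\ell_\psi$. It follows that $\Phi\triangleq\gen(\phi)\le4B_*$.

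The population mean of $\phi(w,\cdot)$ is zero for every $w$. Hence, if $\sigma_i$ denotes the sign of the $i$th sample,
\[
\Phi=\frac1N\sum_j\bE[g(a_j)T_j],\qquad T_j\triangleq\sum_{i=1}^N\one\{X_i=x_j\}(\sigma_i-\beta_j).
\]
The derivative of the log-likelihood of $S$ with respect to $t_j$ is $s_jT_j$. Therefore, $\mu_j$ is smooth with the bounded derivative $\partial_{t_j}\mu_j=s_j\bE[g(a_j)T_j]$, and
\begin{equation}
\frac{\epsilon N}{\Gamma}\Phi=\sum_jp_j\,\partial_{t_j}\mu_j.
\label{eq:score}
\end{equation}

\emph{Averaging.} Let $t$ be a standard Gaussian vector, so that $\bE_t[\partial_{t_j}\mu_j]=\bE_t[t_j\mu_j]$. The inequality $\tanh x\ge x-x^3/3$ for $x\ge0$ and $s_j\le1/2$ imply that
\[
|t_j|-t_j\mu_j\le\frac{|\beta_j|-\beta_j\mu_j}{s_j}+\frac{|t_j|^3}6.
\]
Moreover, $\bE_t[|t_j|-|t_j|^3/6]=\frac23\sqrt{2/\pi}>\frac12$. By~\eqref{eq:risk2} and~\eqref{eq:score}, there is thus a $t$ for which
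\begin{equation}
\frac{\cE}{\epsilon}+\frac{\epsilon N}{\Gamma}\Phi\ge\frac12.
\label{eq:tradeoff}
\end{equation}

\emph{Large margins.} If all $\delta_j>1/4$, then $d\le4\Gamma$. Since $\bE[T_j^2]\le Np_j$,
\[
\Phi\le\frac1N\sum_j\sqrt{Np_j}\le\sqrt{d/N}\le2\sqrt{\Gamma/N}.
\]
The second term of~\eqref{eq:tradeoff} is then at most $1/4$, so $\Delta\ge\cE\ge\epsilon/4$.

\emph{Small margins.} If all $\delta_j\le1/4$, then $(\ell(W,z)-\frac12)_+\le\delta_j(|a_j|-1)_+$ at $x_j$. By~\eqref{eq:risk}, the expected population mean of $(\ell-\frac12)_+$ is at most $\cE$. The loss $\min\{1,2\ell\}=2\ell-2(\ell-\frac12)_+$ therefore shows that $B_*\ge2\,\gen(\ell)-2\cE$. Consequently, $\Delta\ge B_*/2\ge\Phi/8$. Since $\epsilon N/\Gamma\le1/(64\epsilon)$, inequality~\eqref{eq:tradeoff} gives $\frac12\le\frac{9\Delta}{8\epsilon}$, and again $\Delta\ge\epsilon/4$.
\end{proof}

Now fix $\delta$ with $d=v(\delta)\ge1$, a $\delta$-shattered set of size $d$, its levels $r_j$, and its functions $f_\sigma$. Write $\rho=\min\{\delta,\sqrt{\delta d/N}\}$.

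Suppose first that $\cF$ is convex. The convex hull of the vectors $(f_\sigma(x_j)-r_j)_j$ has support function at least $\delta\|\cdot\|_1$, so it contains $[-\delta,\delta]^d$. Hence, $\cF$ realizes a box with margins $\delta$ exactly. Lemma~\ref{lem:box} with $\epsilon=\rho/12$ gives $\cC_N(B_*)\ge\rho/96$, and we take the supremum over $\delta$.

For a general class, we call \emph{code} a set of functions $f_\sigma$ whose sign vectors differ pairwise in at least $d/4$ coordinates. By the Gilbert--Varshamov argument, there is a code of size at least $e^{d/8}$. The next lemma extracts a box with a counting argument in the style of~\cite{abch}.

\begin{lemma}
\label{lem:extract}
Suppose that a code has at least $e^{d/16}$ elements and that, at each $x_j$, its values lie in an interval of length $\omega$. Then, $\cC_N(B_*)\ge c\rho/\log(\omega/\rho)$.
\end{lemma}

\begin{proof}
The code has at least two elements, so $\omega\ge2\delta\ge2\rho$. Let $k\ge2$ be an integer. At each $x_j$, split the interval into $k$ equal pieces. For each piece and each side of $r_j$, round all the values of the code that lie there to one of them. This moves the values by at most $\omega/k$ and leaves at most $k$ values on each side. We count the boxes that consist of a subset of the points and, at each of them, one remaining value from each side. Their margins are at least $\delta$.

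We claim that any $M\ge1$ rounded functions of the code realize exactly at least $M^\kappa$ boxes, including the empty one, where $\kappa=1/\log_2(16k)$. This is clear for $M=1$. For $M\ge2$, there is a point $x_j$ at which at least a quarter of the $\binom M2$ pairs lie on opposite sides. There are at least $M^2/16$ such pairs, so each side contains at least $M/16$ functions. Hence, there are two non-empty subfamilies of size at least $M/(16k)$ that are constant at $x_j$ and lie on opposite sides. Neither realizes a box involving $x_j$, and each box realized by both extends by $x_j$ to a box realized by their union. By induction, the count is at least $2(M/(16k))^\kappa=M^\kappa$.

Let $d'\ge1$ be the largest number of points of a box realized by the rounded code. Then,
\[
e^{\kappa d/16}\le\sum_{i\le d'}\binom dik^{2i}\le\Big(\frac{edk^2}{d'}\Big)^{d'}.
\]
That is, $d/d'\le16\log_2(16k)\,(1+\log(d/d')+2\log k)$, which gives $d'\ge cd/\log^2k$.

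Thus, $\cF$ realizes within $\omega/k$ a box for which $\epsilon=c_0\rho/\log k$ satisfies the condition on $\epsilon$ in Lemma~\ref{lem:box}, where $c_0\le1$ is absolute. Choose $k=\lceil(8\omega/(c_0\rho))^2\rceil$. Since $k/\log k\ge\sqrt k$, we have $\omega/k\le\epsilon/8$. Finally, $\log k\le C\log(\omega/\rho)$, and Lemma~\ref{lem:box} completes the proof.
\end{proof}

Applying Lemma~\ref{lem:extract} with $\omega=1$ and taking the supremum over $\delta$ proves Proposition~\ref{prop:lower}.\hfill\qedsymbol

\subsection{Proofs of Corollaries~\ref{cor:all} and~\ref{cor:poly} and of Remark~\ref{rem:log}}

\emph{Corollary~\ref{cor:all}.} The assumption gives $v(1/N)\ge1$, so $\rho_N\ge1/N$. For $\delta>\rho_N$, definition~\eqref{eq:rho} gives $\delta v(\delta)\le N\rho_N^2$. Hence, $\Lambda(\rho_N)\le N\rho_N^2\log^{3/2}(1/\rho_N)$. We conclude with Proposition~\ref{prop:upper} at $\alpha=\rho_N$ and Proposition~\ref{prop:lower}.

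\emph{Corollary~\ref{cor:poly}.} Here, implicit constants depend on $\cF$. The integral $\Lambda(\alpha)$ is $O(1)$ for $p<1$, $O(\log^{3/2}(1/\alpha))$ for $p=1$, and $O(\alpha^{1-p})$ for $p>1$. The upper bounds follow with $\alpha=N^{-1/2}$ in the first two cases and $\alpha=N^{-1/(p+1)}$ in the third.

Two functions that differ at some point realize a box with one point. Thus, Lemma~\ref{lem:box} gives the lower bound $N^{-1/2}$ for every $p$.

For $p>1$, let $\delta=N^{-1/(p+1)}$ and $d=v(\delta)$, so that $\rho\asymp\delta$. Given a constant $A$ and $N$ large, choose $j\ge1$ with $A\delta/2<2^{-j}\le A\delta$. Then, $u_j=O(2^{jp})=O(A^{-p}d)$. If $A$ is large enough, the partition of Lemma~\ref{lem:cover}(i) on the $d$ shattered points has entropy at most $d/16$. One of its cells then contains at least $e^{d/16}$ elements of a code of size at least $e^{d/8}$. Lemma~\ref{lem:extract} with $\omega=A\delta$ gives $\cC_N(B_*)=\Omega(\delta)$.

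\emph{Remark~\ref{rem:log}.} This class has $v(\delta)=\lfloor1/(2\delta)\rfloor$, so $\rho_N\asymp N^{-1/2}$. On its first $\lfloor N^{1/4}\rfloor$ points, it realizes exactly a box with margins $1/(2n)\ge N^{-1/4}/2$ and $\Gamma\ge c\log N$. For large $N$, Lemma~\ref{lem:box} applies with $\epsilon=c\sqrt{\log(N)/N}$.\hfill\qedsymbol

\subsection{Proofs of Corollary~\ref{cor:linear} and Proposition~\ref{prop:ld}}

Suppose that $d$ points are $\delta$-shattered by the linear class. Averaging the shattering inequalities over uniform signs gives $\delta d\le\frac12\bE\|\sum_j\sigma_jx_j\|\le\sqrt d/2$. Also, $d\le D$, since the restriction of the class to the points contains a $d$-dimensional cube. Thus, $v(\delta)\le\min\{D,1/(4\delta^2)\}$ and $\Lambda(\alpha)\le C\min\{\sqrt D,1/\alpha\}$. Proposition~\ref{prop:upper} with $\alpha=1/N$ or $\alpha=N^{-1/3}$ gives the upper bound.

Conversely, $d=\min\{D,\lceil N^{2/3}\rceil\}$ orthonormal vectors are shattered with $\delta=1/(2\sqrt d)$. Hence, $\rho_N\ge cd^{1/4}N^{-1/2}$, and the convex case of Proposition~\ref{prop:lower} completes the proof of Corollary~\ref{cor:linear}.

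For Proposition~\ref{prop:ld}, note that the loss is convex and $1$-Lipschitz in the parameter. For any fixed $\theta$ in the unit ball,
\[
\bE\|\theta_t-\theta\|^2\le\bE\|\theta_{t-1}-\theta\|^2-2\eta\,\bE[L_S(\theta_{t-1})-L_S(\theta)]+\eta^2+D\sigma^2.
\]
Summing over $t$ and using convexity,
\[
\bE[L_S(W)]-L^*\le\frac1{2\eta T}+\frac\eta2+\frac{D\sigma^2}{2\eta}\le\frac{3\eta}2.
\]
Now fix $i$, and consider the dynamics in which the subgradient of $Z_i$ is replaced by the average of those of $\tilde Z_i$ and $\tilde Z_{i+N}$. Its law is a function of $(\tilde S,U^{-i})$. From the same iterate, the means of the two Gaussian steps differ by at most $\eta/N$. The chain rule and data processing then give
\[
I(W;U_i|\tilde S,U^{-i})\le\frac{T\eta^2}{2\sigma^2N^2}=\frac{TD}{2N^2}\le\eta^2,
\]
where we used $T\le2\eta^{-2}$. Therefore, $\Bsub\le\sqrt2\,\eta$, which proves the first inequality. The second follows from Corollary~\ref{cor:linear}, since $\eta\le N^{-1/3}$.\hfill\qedsymbol

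\end{document}
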